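# Sharp Unimodality Thresholds for Black-box Sampling on Discrete Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapid mixing proofs in Bayesian model selection often assume that every state except the mode has a neighbor at least $R$ times as probable, where $R$ exceeds the maximum neighborhood size $M$. We determine how far this assumption can be weakened. On every finite connected graph $\mathcal X$ and for every $R\ge2$, we find, up to a factor of order $1+\sqrt{M/R}$, the worst-case number of target evaluations needed to draw one approximate sample when the mode is known. This number lies between a constant multiple of $\sqrt G$ and $G$, where $G=\max_z\sum_xR^{-d(z,x)}$, while the lazy random walk Metropolis-Hastings chain has relaxation time $O(MG\log|\mathcal X|)$. On five standard model spaces, the threshold for polynomial cost is therefore $R\asymp M/\log M$. Above it the random walk has polynomial relaxation time, and below it every black-box sampler needs superpolynomially many evaluations. On the hypercube we compute the exact exponential rate for each fixed $R>1$. Finally, for $g$-prior variable selection with $p$ variables and worst-case data, sampling is NP-hard when $R=p^{1-\epsilon}$, and under randomized Gap-ETH the threshold for polynomial time is again $p/\log p$.

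*Keywords:* Finite Markov chains; Growth series; Metropolis-Hastings; Model selection; Query complexity; Rejection sampling; Unimodality

## 1 Introduction

### 1.1 Unimodality and the convergence of MCMC algorithms

Many convergence proofs for Markov chain Monte Carlo (MCMC) on model spaces have two steps. A statistical argument first shows that each model other than the best one has a neighbor whose posterior probability is larger by a factor $R$. A path argument then turns this into a spectral gap bound. Yang, Wainwright and Jordan (2016) followed this plan for variable selection, and Zhou and Smith (2022) and Zhou and Chang (2023) extended it to general finite spaces.

Chang and Zhou (2024) give a unified theory. Write $M$ for the maximum neighborhood size. When $R/M$ is bounded below by a constant greater than one, random walk Metropolis-Hastings (MH) has relaxation time $O(M)$. When the same holds for $R/M^2$, they show that an informed MH algorithm, in the sense of Zanella (2020) and Zhou et al. (2022), has relaxation time $O(1)$.

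All these bounds require $R>M$. This is a demanding condition, because it forces a single model to carry posterior probability at least $1-M/R$. To explain the restriction, Chang and Zhou (2024, Remark 1 and Appendix E) exhibit slow mixing with $R=M-1=p$ on a $p$-ary tree of depth $2^p$. That example concerns only local chains, and its space is doubly exponential in $p$. Its lower bound, of order $2^p$, is also smaller than the factor $\log(1/\pi_{\min})$ already present in the upper bounds. It therefore leaves open how small $R$ can be on the spaces used in statistics, and whether some other algorithm could tolerate a much smaller $R$.

### 1.2 Main contributions of this work

Our first result is a lower bound for every *black-box sampler*, meaning any algorithm that learns about the target only by evaluating it. This class includes informed, multiple-try, tempered, adaptive and nonreversible methods. For $R\ge2$, we show on every graph that one geometric quantity gives the optimal worst-case number of evaluations up to a factor $O(1+\sqrt{M/R})$ (Theorems 2 and 3). The sampler is told the mode, so the difficulty is not one of optimization.

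This quantity is polynomially related to the growth series of the graph, which also controls random walk MH (Theorem 1). On spaces whose degree, diameter and log-cardinality are polynomial, random walk MH consequently has polynomial worst-case relaxation time exactly when some black-box sampler has polynomial worst-case cost. Table 1 gives the thresholds for the spaces listed in Section 3.1 of Chang and Zhou (2024). In each case $R>M$ can be relaxed by one or two logarithmic factors, and no further.

**Table 1.** Thresholds obtained in this paper (Corollary 3). For $R\gtrsim R_c$, random walk MH has polynomial relaxation time. For $2\le R=o(R_c)$, every black-box sampler has superpolynomial worst-case cost. The last row assumes $\log p\ll s\le p/2$.

| Space | Moves | $M$ | $R_c$ |
|---|---|---|---|
| Subsets of $p$ variables | add, delete | $p$ | $M/\log p$ |
| Labelings of $p$ nodes, $K$ labels ($K$ fixed) | relabel a node | $p(K-1)$ | $M/\log p$ |
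| Orderings of $p$ nodes | transposition | $\binom p2$ | $M/\log p$ |
| Directed acyclic graphs on $p$ nodes | add, delete, reverse | $p(p-1)$ | $M/\log p$ |
| Dyadic trees, $p$ split locations | grow, prune | $\Theta(p)$ | $M/\log p$ |
| Subsets of size at most $s$ | add, delete, swap | $\Theta(ps)$ | $M/\log^2p$ |

Second, we compute the exact exponential rate of the optimal cost on the hypercube for every fixed $R>1$ (Theorem 4). It is strictly smaller than the rate of the worst-case relaxation time of any reversible single-flip chain.

Third, we show that the threshold is not an artifact of black-box access. Under standard complexity assumptions, it persists for variable selection posteriors with $n\ll p$ and restricted eigenvalues bounded away from zero, when the algorithm sees all the data (Theorem 5).

The closest earlier query bounds we know are those of Chewi et al. (2022). They study deterministic constructions of rejection envelopes for shape-constrained distributions on a line or a binary tree, and they name general graphs as a future direction. Square-root bounds for estimating the size of a tree by probing it go back to Stockmeyer (1985), and Clinch et al. (2026) develop the "enumerate or sample" principle for approximate counting. Our exact sampler combines that principle with adaptive envelopes (Gilks and Wild, 1992; Maddison, Tarlow and Minka, 2014). The last step of our lower bound is the standard block sensitivity argument (Nisan, 1991). The new step converts any sufficiently spread-out unimodal distribution, on any graph, into a family of hard targets. Since the envelope is itself unimodal, the two bounds nearly meet.

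### 1.3 Organization of the paper

Section 2 introduces variable selection as a working example. Section 3 gives the definitions and the bound for random walk MH. Section 4 contains the query bounds and their applications, and Section 5 treats computational hardness. Section 6 discusses limitations. Proofs are in the appendix.

## 2 Working example: variable selection

### 2.1 Target posterior distribution

Let $X\in\mathbb R^{n\times p}$ be a design matrix and $y\in\mathbb R^n$ a nonzero response. A model is a vector $\delta\in\mathcal V=\{0,1\}^p$, identified with a set of $|\delta|$ variables. Put $\mathcal V_s=\{\delta:|\delta|\le s\}$, and let $\mathcal N_1$ join models that differ in one variable. We use the posterior studied by Yang, Wainwright and Jordan (2016) and Chang and Zhou (2024),
$$
\pi(\delta)\propto p^{-\kappa|\delta|}(1+g)^{-|\delta|/2}\{1+g(1-\mathsf r^2(\delta))\}^{-n/2},\tag{1}
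$$
where $\mathsf r^2(\delta)=y^\top X_\delta(X_\delta^\top X_\delta)^{-1}X_\delta^\top y/\|y\|^2$ and $\kappa,g$ are hyperparameters.

### 2.2 A bottleneck for single-flip chains

When $R\ll p$, many improbable models can together outweigh the mode. The following artificial target shows how this slows down local chains.

**Example 1.** Let $p\ge3$, $A=\{\delta_1=1,\delta_2=0\}$ and $A'=\{\delta_1=0,\delta_2=1\}$. Give $\delta$ weight $R^{-|\delta|}$ if $\delta\in A\cup A'\cup\{0\}$, and weight $2^{-p}R^{-|\delta|}$ otherwise. Every nonempty model has a deletion that multiplies its weight by at least $R$.

The sets $A$ and $A'$ are not adjacent, and each has weight $(1+1/R)^{p-2}/R$. A move out of $A$ either starts from the model $\{1\}$, which has weight $1/R$, or enters the downweighted models, which have total weight at most $1/R$. Taking $\mathbf 1_A$ as a test function shows that every reversible chain on $(\mathcal V,\mathcal N_1)$ with this target has relaxation time at least
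$$
\tfrac14(1+1/R)^{p-2}.
$$
Thus no informed single-flip proposal is dimension-free on all such targets when $R=o(p)$.

This example says nothing about algorithms that make long jumps. To defeat those, we will hide a heavy region among many possible locations.

## 3 Theoretical setup and preliminary results

### 3.1 Notation and setup

Let $(\mathcal X,\mathcal N)$ be a finite connected graph with at least two states, maximum degree $M$, distance $d$ and diameter $\operatorname{diam}$. Fix $R>1$. Logarithms are natural unless marked otherwise.

A function $w:\mathcal X\to[0,\infty)$ is *$R$-unimodal with mode $x^*$* if every $x\ne x^*$ has a neighbor $x'$ with $w(x')\ge Rw(x)$. The pointwise maximum of two such functions is another. Let $\mathcal U_{x^*}(R)$ be the set of strictly positive probability distributions with this property.

For $\pi\in\mathcal U_{x^*}(R)$, fix one such neighbor $\phi(x)$ for each $x\ne x^*$. Since $\pi$ increases strictly along $\phi$, these edges form a spanning tree rooted at $x^*$, which we call the *uphill tree*. If $z=\phi^k(x)$, then
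$$
\pi(x)\le R^{-k}\pi(z)\qquad\text{and}\qquad k\ge d(x,z).\tag{2}
$$

Random walk MH moves from $x$ to a neighbor $x'$ with probability
$$
\mathsf P_0(x,x')=\min\left\{\frac1{|\mathcal N(x)|},\frac{\pi(x')}{\pi(x)|\mathcal N(x')|}\right\}.
$$
Let $t_{\rm rel}$ be the inverse spectral gap of the lazy chain $(\mathsf P_0+\mathsf I)/2$, and let $\pi_{\min}=\min_x\pi(x)$. From any start, this chain is within total variation distance $\epsilon$ of $\pi$ after $\lceil t_{\rm rel}\log\{1/(\epsilon\pi_{\min})\}\rceil$ steps (Levin and Peres, 2017, Chapter 12).

A *black-box sampler* is a randomized algorithm that knows the graph, $R$ and $x^*$. It adaptively queries arbitrary states $x$, receives $\pi(x)/\pi(x^*)$, and outputs a state that it has queried. The last requirement costs at most one extra query. The sampler is *valid* if its output law is within total variation distance $1/4$ of $\pi$ for every $\pi\in\mathcal U_{x^*}(R)$. Define
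$$
Q_{x^*}(R)=\inf_{\text{valid samplers}}\ \sup_{\pi\in\mathcal U_{x^*}(R)}\mathbb E[\text{number of queries}].
$$

### 3.2 Growth series and dispersion index

The *growth series* at $z$ is
$$
G_z(R)=\sum_{x\in\mathcal X}R^{-d(z,x)}.
$$
For $q\ge1$, call a distribution $\pi$ *$q$-dispersed* if
$$
\pi\{x:\pi(x)>q^{-2}\}\le1/q.
$$
The *dispersion index* $\Psi_z(R)$ is the supremum of those $q$ for which $\mathcal U_z(R)$ contains a $q$-dispersed distribution. The symbols $Q,G,\Psi$ without a subscript denote maxima over the mode.

**Proposition 1.** *For every $z$ and every $t\ge1$,*
$$
\max\left\{G_z(R)^{1/2},\ \left(\frac{G_z(R)^t}{G_z(R^t)}\right)^{1/(2t-1)}\right\}\le\Psi_z(R)\le G_z(R).
$$

*Proof.* See Appendix A.

### 3.3 Relaxation times of random walk MH algorithms

The next bound uses the weighted path method, as in Lemma 3 of Zhou and Smith (2022). The difference is that it counts the states at each distance exactly, where earlier proofs bound their number by a power of $M$.

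**Theorem 1.** *For every $\pi\in\mathcal U_{x^*}(R)$ and $1\le r<R$,*
$$
t_{\rm rel}\le\frac{2M\,G(r)}{1-r/R}.
$$
*In particular, $t_{\rm rel}\le4M\,G(R)\,(1+\log_2|\mathcal X|/\log R)$.*

*Proof.* See Appendix A.

**Remark 1.** If $R>M$, take $r=\sqrt{MR}$ and use $G(r)\le(1-M/r)^{-1}$. This gives $t_{\rm rel}\le2M(1-\sqrt{M/R})^{-2}$, compared with $4M(1-\sqrt{M/R})^{-3}$ in Theorem 1 of Chang and Zhou (2024).

## 4 Query complexity of unimodal targets

### 4.1 A lower bound for all black-box samplers

**Theorem 2.** *For every graph, every $x^*$ and every $R>1$,*
$$
Q_{x^*}(R)\ge\frac{\sqrt{1-1/R}}{24}\,\Psi_{x^*}(R).
$$
*The bound still holds if accuracy and cost are measured only on targets with $\pi_{\min}\ge R^{-\operatorname{diam}}|\mathcal X|^{-2}$.*

*Proof.* See Appendix A.

The proof cuts the uphill tree of a $q$-dispersed distribution into about $q$ pieces of mass about $1/q$. Each piece can be joined to the most probable states by a path of mass about $1/q^2$. We keep all these paths but only one of the pieces. The result is unimodal, the retained piece carries most of its mass, and the paths do not reveal which piece it is.

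### 4.2 A nearly optimal exact sampler

Write $w=\pi/\pi(x^*)$. Given a set $S\ni x^*$ on which $w$ is known, define the envelope $e_S$ to equal $w$ on $S$. For $x\notin S$, let $e_S(x)$ be the largest value of $w(x_0)R^{-k}$ over walks $x_0,x_1,\dots,x_k=x$ with $x_0\in S$ and $x_1,\dots,x_k\notin S$.

**Algorithm 1.** Start with $S=\{x^*\}$ and repeat the following two steps.

1. If $S\ne\mathcal X$, query a maximizer of $e_S$ outside $S$ and add it to $S$. Break ties by a fixed order.
2. Draw $x$ with probability proportional to $e_S(x)$ and query it. With probability $w(x)/e_S(x)$, output $x$ and stop. This step does not change $S$.

**Theorem 3.** *For every $\pi\in\mathcal U_{x^*}(R)$, the output of Algorithm 1 has law exactly $\pi$, and the expected number of queries is at most*
$$
4\max\{1,\sqrt{M/R}\}\,\Psi_{x^*}(R).
$$

**Corollary 1.** *With $\theta=\min\{1,\log R/\log(2M)\}$,*
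$$
\frac{\sqrt{1-1/R}}{48}\,G(R)^{1/(2-\theta)}\le Q(R)\le G(R).
$$

**Corollary 2.** *Consider graphs and margins $R\ge2$ indexed by $p$, with $M$, $\operatorname{diam}$, $\log|\mathcal X|$ and $\log R$ polynomially bounded. The following are equivalent.*

1. *$G(R)$ is polynomially bounded.*
2. *$Q(R)$ is polynomially bounded.*
3. *The supremum of $t_{\rm rel}$ over $R$-unimodal targets is polynomially bounded.*

*Proofs.* See Appendix A.

**Remark 2.** An informed MH iteration uses at most $2M$ queries. Whatever weighting function is chosen, there is therefore a target on which the chain needs at least $(Q(R)-1)/(2M)$ iterations to reach accuracy $1/4$, even when started at the mode.

**Remark 3.** If $R\ge2M$, then $Q(R)\le G(R)\le2$. In that regime, nearly all the evaluation cost lies in finding the mode. Greedy ascent finds it in at most $\log(1/\pi_{\min})/\log R$ moves for every $R>1$. For the hard targets below the thresholds of Table 1, optimization thus stays easy while sampling becomes hard.

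### 4.3 Application to model spaces

**Corollary 3.** *Consider any space in Table 1, with $R=R(p)\ge2$.*

1. *If $\liminf R/R_c>0$, then $Q(R)$ and the worst-case $t_{\rm rel}$ are polynomially bounded in $p$.*
2. *If $R/R_c\to0$, then $\log Q(R)/\log p\to\infty$.*
3. *For the first four spaces and $R=M/(c\log p)$ with $c>0$ fixed, $Q(R)=p^{c+o(1)}$.*

*Proof.* See Appendix B.

### 4.4 The exact exponent on the hypercube

For fixed $R$, Corollary 1 leaves a factor of two in the exponent. The dispersion index closes this gap. For a pair of random bits $(U,W)$, put $a=\mathbb P(U=1)$ and $b=\mathbb P(U\ne W)$. With $H$ denoting entropy, define
$$
f_1=H(W)-(a+b)\log R,\qquad f_2=H(W\mid U)-b\log R,\qquad f_3=\tfrac12\{H(W)-b\log R\}.
$$

**Theorem 4.** *On $(\mathcal V,\mathcal N_1)$, for each fixed $R>1$,*
$$
\lim_{p\to\infty}\frac{\log Q(R)}p=\mathcal E(R):=\max_{(U,W)}\min\{f_1,f_2,f_3\}.
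$$
*The ratio $\mathcal E(R)/\log(1+1/R)$ lies strictly between $1/2$ and $1$. It tends to $1/2$ as $R\downarrow1$ and to $1$ as $R\to\infty$. If instead $R\to\infty$ with $R=o(p)$, then $\log Q(R)\sim p/R$.*

*Proof.* See Appendix B.

**Remark 4.** Here $G(R)=(1+1/R)^p$, so neither exponent in $G^{1/2}\le\Psi\le G$ can be improved in general. By Example 1 and Theorem 1, the best worst-case relaxation time of a reversible single-flip chain has exponential rate exactly $\log(1+1/R)$. The query cost of Algorithm 1 has the strictly smaller rate $\mathcal E(R)$.

## 5 A computational threshold for variable selection

The targets in Theorem 2 need not be posteriors, and an algorithm with access to the data might do better than a black-box sampler. We now address both points.

Fix integers $\kappa,\nu\ge1$, set $g=p^\nu$, and fix a function $R(p)\ge2$. In the problem $\mathrm{VS}(R)$, the input is $X\in\{0,1\}^{n\times p}$, a nonzero $y\in\mathbb Q^n$ and an integer $s\ge1$, with the following promises.

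- **(P1)** $s\log p\le\sqrt n$ and $n\le\sqrt p$.
- **(P2)** The columns of $X$ have the same positive norm. After scaling them to unit length, any $s$ columns have a Gram matrix with smallest eigenvalue at least $1/4$.
- **(P3)** Deleting any variable from any model in $\mathcal V_s$ multiplies the posterior (1) by at least $R(p)$.

The task is to sample from (1) on $\mathcal V_s$ to within total variation distance $1/4$. Promise (P3) implies $R(p)$-unimodality with the empty model as mode.

Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) is the following hypothesis, in the form used by Chalermsook et al. (2017). For some constants $c,c'>0$, no bounded-error algorithm running in time $O(2^{ck})$ distinguishes satisfiable 3-CNF formulas with $k$ variables and $O(k)$ clauses from those in which every assignment violates more than a fraction $c'$ of the clauses.

**Theorem 5.**

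1. *If $\liminf R(p)\log p/p>0$, lazy random walk MH on $(\mathcal V_s,\mathcal N_1)$ solves $\mathrm{VS}(R)$ in polynomial time.*
2. *If $R(p)\le p^{1-\epsilon}$ for some $\epsilon>0$ and all large $p$, no randomized polynomial-time algorithm solves $\mathrm{VS}(R)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
3. *If $R(p)=o(p/\log p)$, no such algorithm exists unless randomized Gap-ETH fails.*

*Proof.* See Appendix C.

The reduction replaces each vertex of a graph by a block of correlated predictors. Replicating vertices to favor large independent sets is a standard device for the hard-core model; see Luby and Vigoda (1999). The work here is to realize it within (1) under (P1)–(P3).

## 6 Discussion and concluding remarks

On the spaces of Table 1, the condition $R>M$ is within logarithmic factors of the weakest margin that can guarantee efficient black-box sampling. Informed proposals can reduce the number of iterations by polynomial factors, but they cannot move the threshold. Guarantees for smaller $R$ must use further structure. One example is the work of Kumar et al. (2025), where the response is drawn from the Bayesian model.

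Our results have three limitations. They are worst-case statements, and in Theorem 5 both the design and the response are chosen adversarially. Algorithm 1 is efficient only in its number of evaluations, since sampling from its envelope may require much more computation. Finally, Theorems 2 and 3 differ by a factor of order $1+\sqrt{M/R}$ for $R\ge2$. This factor is at most logarithmic at the thresholds in Table 1, but we do not have a constant-factor characterization for all graphs.

# Appendix

## A Proofs for general spaces

**Proof of Proposition 1.** By (2), every $\pi\in\mathcal U_z(R)$ has $\pi(z)\ge1/G_z(R)$. If $q>G_z(R)$, then $\pi(z)>1/q\ge q^{-2}$, so $\pi$ is not $q$-dispersed.

For the lower bounds, take $\pi(x)=R^{-d(z,x)}/G_z(R)$. No state has probability above $1/G_z(R)$, so $\pi$ is $G_z(R)^{1/2}$-dispersed. Moreover,
$$
\pi\{x:\pi(x)>q^{-2}\}\le q^{2t-2}\sum_x\pi(x)^t=q^{2t-2}\,\frac{G_z(R^t)}{G_z(R)^t}.
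$$
The right side equals $1/q$ when $q^{2t-1}=G_z(R)^t/G_z(R^t)$. This $q$ is at least one because $\sum_x\pi(x)^t\le1$. ∎

**Proof of Theorem 1.** Let $f:\mathcal X\to\mathbb R$, and put $\nabla f(z)=f(z)-f(\phi(z))$. If $x=x_0,\dots,x_m=x^*$ is the uphill path from $x$, the Cauchy-Schwarz inequality gives
$$
(f(x)-f(x^*))^2\le\frac1{1-r/R}\sum_{k<m}(R/r)^k\,\nabla f(x_k)^2.
$$
By (2), $\pi(x)(R/r)^k\le r^{-d(x,x_k)}\pi(x_k)$. Multiplying by $\pi(x)$ and summing over $x$, we obtain
$$
\operatorname{Var}_\pi(f)\le\frac{G(r)}{1-r/R}\sum_{z\ne x^*}\pi(z)\,\nabla f(z)^2.
$$
The lazy chain moves from $z$ to $\phi(z)$ with probability at least $1/(2M)$, and the edges $\{z,\phi(z)\}$ are distinct. The last sum is therefore at most $2M$ times the Dirichlet form of $f$. This proves the first bound.

For the second, take $\eta=1/\log_2|\mathcal X|$ and $r=R^{1-\eta}$. Hölder's inequality gives $G(r)\le G(R)^{1-\eta}|\mathcal X|^\eta\le2G(R)$. Also $(1-R^{-\eta})^{-1}\le1+1/(\eta\log R)$. ∎

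**Proof of Theorem 2.** Let $\pi\in\mathcal U_{x^*}(R)$ be $q$-dispersed. Put
$$
\sigma=\frac R{R-1},\qquad k=\left\lfloor\frac q{8\sqrt\sigma}\right\rfloor,\qquad\mu=\frac6q+\frac{3k\sigma}{q^2}.
$$
It suffices to show $Q_{x^*}(R)\ge k/2$ when $k\ge1$. Indeed, every sampler makes at least one query, and $\max\{1,k/2\}\ge(k+1)/3\ge q/(24\sqrt\sigma)$.

*Step 1: cutting the tree.* Let
$$
S=\{x:\pi(x)>q^{-2}\}\cup\{x^*\}.\tag{3}
$$
Then $\pi(S)\le1/q$, because the first set either contains $x^*$ or is empty, in which case $\pi(x^*)\le q^{-2}$. Call a set *closed* if it contains all ancestors of its members in the uphill tree. The set $S$ is closed.

List the states in depth-first preorder of the uphill tree and delete the members of $S$. From the start of the remaining list, cut off consecutive blocks $A_1,\dots,A_k$ with $\mu\le\pi(A_i)<\mu+q^{-2}$. There is enough mass to do so, since
$$
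\pi(S)+k(\mu+q^{-2})\le\frac{7k}q+\frac{4k^2\sigma}{q^2}\le\frac78+\frac1{16}<1.
$$

*Step 2: connecting the blocks.* Let $a_i$ be the first state of $A_i$. Let $B$ consist of $S$ and all ancestors of $a_1,\dots,a_k$. Read from the top down, the ancestors of $a_i$ outside $S$ have probabilities at most $q^{-2},q^{-2}R^{-1},q^{-2}R^{-2},\dots$. Hence
$$
\pi(B)\le1/q+k\sigma/q^2.
$$
The set $B$ is closed, and so is each $B\cup A_i$. To see the latter, let $z\notin S\cup A_i$ be an ancestor of some $x\in A_i$. Then $z$ precedes $x$ in the list, and so it precedes $a_i$. The subtree rooted at $z$ is an interval in preorder that starts at $z$ and contains $x$. It therefore contains $a_i$, which gives $z\in B$.

*Step 3: the targets.* Define $f(x)=\pi(x^*)R^{-d(x^*,x)}/|\mathcal X|$, which has total mass at most $\pi(x^*)\le1/q$. With $A_0=\emptyset$, put
$$
w_i=\max\{f,\ \pi\mathbf 1_{B\cup A_i}\},\qquad0\le i\le k.
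$$
The restriction of $\pi$ to a closed set is $R$-unimodal, and so is $f$. The normalization $\pi_i$ of $w_i$ thus belongs to $\mathcal U_{x^*}(R)$. Since $f\le w_i\le\pi(x^*)$, it satisfies the stated bound on the smallest probability. For $i\ge1$,
$$
w_i(A_i)\ge\mu,\qquad w_i(\mathcal X\setminus A_i)\le\pi(B)+1/q\le\mu/3,
$$
so $\pi_i(A_i)\ge3/4$.

*Step 4: counting queries.* On target $\pi_i$, a valid sampler outputs a state of $A_i$, and hence queries $A_i$, with probability at least $1/2$. The answers for $\pi_i$ and $\pi_0$ agree outside $A_i$. Runs on these two targets with the same random seed therefore coincide until the first query in $A_i$. So the sampler also queries $A_i$ with probability at least $1/2$ on target $\pi_0$. The blocks are disjoint, so its expected number of queries on $\pi_0$ is at least $k/2$. ∎

**Proof of Theorem 3.** Let $S_t$ be the set $S$ after step 1 of round $t$, with $S_0=\{x^*\}$. Write $e_t=e_{S_t}$, $E_t=\sum_xe_t(x)$, $Z=\sum_xw(x)$ and $\Psi=\Psi_{x^*}(R)$. None of these is random. The envelopes have three properties.

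- *We have $w\le e_t$.* Follow the uphill path from $x$ until it first enters $S_t$, and apply (2).
- *The function $e_t$ is $R$-unimodal.* For $x\notin S_t$, use the preceding state on an optimal walk. For $x\in S_t\setminus\{x^*\}$, use $e_t(\phi(x))\ge w(\phi(x))\ge Re_t(x)$.
- *We have $e_t\le e_{t-1}$.* On $S_t$ this follows from the first property. Outside $S_t$, a walk allowed at time $t$ was either allowed before or starts at the newly added state $y_t$. In the latter case, append it to an optimal walk for $e_{t-1}(y_t)$ and use $e_{t-1}(y_t)\ge w(y_t)$.

Given that round $t$ is reached, it outputs $x$ with probability $w(x)/E_t$. The round therefore succeeds with probability $Z/E_t$, and its output has law $\pi$.

Let $\eta_t$ be the maximum of $e_t$ outside $S_t$, or zero if $S_t=\mathcal X$. Suppose $\eta_t>0$. For $i\le t$, the optimal walk for $y_i$ at time $i-1$ has length one, since otherwise its preceding state would have a larger envelope value. So $y_i$ has a neighbor $z_i$ with $w(z_i)=R\eta_{i-1}\ge R\eta_t$. Each state appears at most $M$ times among $z_1,\dots,z_t$. Hence
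$$
\eta_t\le\frac{MZ}{Rt},\tag{4}
$$
which also holds when $\eta_t=0$.

Take $q>\Psi$. The distribution $e_t/E_t$ belongs to $\mathcal U_{x^*}(R)$, so it is not $q$-dispersed. The set $\{e_t>E_t/q^2\}$ therefore has $e_t$-mass greater than $E_t/q$. If $\eta_t\le E_t/q^2$, this set lies in $S_t$, where $e_t=w$, and so $Z>E_t/q$. Otherwise $E_t<q^2\eta_t$. Using (4) and letting $q\downarrow\Psi$, we get
$$
\frac{E_t}Z\le\max\left\{\Psi,\frac{\Psi^2M}{Rt}\right\}.
$$
Put $K=\Psi\max\{1,\sqrt{M/R}\}$. Every round $t\ge K$ succeeds with probability at least $1/K$. The expected number of rounds is thus at most $2K$, and each round uses at most two queries. ∎

**Proof of Corollary 1.** Rejection sampling from the envelope $R^{-d(x^*,\cdot)}$ accepts with probability at least $1/G(R)$, which gives the upper bound. For the lower bound, take $t=1/\theta$. Then $R^t\ge2M$, so $G_z(R^t)\le\sum_{j\ge0}(M/R^t)^j\le2$. Proposition 1 gives $\Psi_z(R)\ge G_z(R)^{1/(2-\theta)}/2$, and Theorem 2 applies. ∎

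**Proof of Corollary 2.** Corollary 1 shows that statements 1 and 2 are equivalent, and Theorem 1 shows that 1 implies 3. Assume 3. On the restricted class in Theorem 2, $\log(1/\pi_{\min})$ is polynomially bounded. Lazy random walk MH then reaches accuracy $1/4$ on this class with polynomially many queries. Theorem 2 bounds $\Psi(R)$ by a polynomial, and $G(R)\le\Psi(R)^2$. ∎

## B Proofs for model spaces

**Proof of Corollary 3.** The function $G$ decreases in $R$. By Theorem 1 and Corollary 1, parts 1 and 2 follow once we show the following: at $R=R_c/c$, the ratio $\log G(R)/\log p$ is bounded for each fixed $c$, and its lower limit tends to infinity with $c$. For the first four spaces we show that this ratio tends to $c$. That also proves part 3, because $\theta\to1$.

*Subsets, labelings and orderings.* The three growth series are
$$
(1+1/R)^p,\qquad\{1+(K-1)/R\}^p,\qquad\prod_{i=1}^{p-1}(1+i/R).
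$$
The last is the cycle generating function, since the transposition distance from the identity is $p$ minus the number of cycles. At $R=M/(c\log p)$, each has logarithm $(1+o(1))M/R$.

*Directed acyclic graphs.* Each pair of nodes has three possible states, and a move changes one pair. Hence $G(R)\le(1+2/R)^{\binom p2}$. The growth series at the empty graph equals this bound times the probability that a random oriented graph is acyclic, where pairs are independent and each orientation has probability $1/(R+2)$. The expected number of directed cycles is at most $\sum_{j\ge3}(p/R)^j=o(1)$. So again $\log G(R)=(1+o(1))M/R$.

*Dyadic trees.* A tree is determined by which of at most $p$ locations are split, and a move changes one location. At least $p/4$ locations lie at the deepest allowed level. Once all shallower locations are split, these can be changed independently. Thus $(1+1/R)^{p/4}\le G(R)\le(1+1/R)^p$.

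*Add, delete and swap.* Take $R=ps/(c\log^2p)$. A model that differs from a given one by $i$ additions and $j$ deletions is at distance at least $\max\{i,j\}$ from it. Put $u=\sqrt{s/(pR)}$ and $v=\sqrt{p/(sR)}$. Then $uv=1/R$, and $u,v\le1$ for large $p$. Hence $R^{-\max\{i,j\}}\le u^iv^j$, and
$$
G(R)\le(1+u)^p(1+v)^s\le p^{2\sqrt c}.
$$
Conversely, start from a model of size $s$ and make $k=\lfloor\frac12\sqrt c\log p\rfloor$ swaps. For large $p$ we have $1\le k\le s$, and
$$
G(R)\ge\binom sk\binom{p-s}kR^{-k}\ge\left(\frac{ps}{2k^2R}\right)^k\ge2^k.\qquad∎
$$

**Proof of Theorem 4.** By symmetry, take $x^*=0$. By Theorems 2 and 3, it suffices to find the exponential rate of $\Psi(R)$.

The *type* of a pair of binary vectors is the empirical law of their coordinate pairs. We use standard counts (Csiszár and Körner, 2011, Chapter 2). In length $\ell$, the number of vectors with the type of $W$ lies between $(\ell+1)^{-1}e^{\ell H(W)}$ and $e^{\ell H(W)}$. Given $u$ with the type of $U$, the number of $x$ such that $(u,x)$ has the type of $(U,W)$ lies between $(\ell+1)^{-2}e^{\ell H(W|U)}$ and $e^{\ell H(W|U)}$.

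*Upper bound.* Let $\pi\in\mathcal U_0(R)$ be $q$-dispersed with $q\ge2$, and define $S$ by (3). Then $\pi(S)\le1/q$ and $|S|\le q$. For $x\notin S$, let $u(x)$ be the last state outside $S$ on the uphill path from $x$. It is adjacent to $S$, so it takes at most $pq$ values. By (2) and $\pi(0)\le1/q$,
$$
\pi(x)\le R^{-d(u(x),x)}\min\{q^{-2},\ q^{-1}R^{-|u(x)|}\}.
$$
Group the states outside $S$ by the type of $(u(x),x)$. There are at most $(p+1)^3$ types, so some group has mass at least $\frac12(p+1)^{-3}$. Its size is at most $e^{pH(W)}$, and also at most $pq\,e^{pH(W|U)}$. Combining the size and probability bounds gives
$$
\frac1{2(p+1)^3}\le\min\left\{\frac{e^{pf_1}}q,\ \frac{p\,e^{pf_2}}q,\ \frac{e^{2pf_3}}{q^2}\right\}.
$$
Hence $q\le2(p+1)^4e^{p\mathcal E(R)}$. This also holds for $q<2$, since $U=W=0$ shows that $\mathcal E(R)\ge0$.

*Lower bound.* Fix a law of $(U,W)$ with rational probabilities and a common denominator $\ell$. Put $c_\ell=2(\ell+1)^2$. For vectors of length $\ell$, say that $u$ *covers* $x$ if $(u,x)$ has this type. In that case $|u|=a\ell$ and $d(u,x)=b\ell$.

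Let $N_W$ be the number of vectors with the type of $W$, and let $N_0$ be the number covered by one $u$. By symmetry, a uniformly random $u$ of weight $a\ell$ covers a given such vector with probability $N_0/N_W$. So $\lceil N_W/N_0\rceil$ independent choices cover at least half of them in expectation. There is therefore a set $\mathcal C$ of vectors of weight $a\ell$ that covers at least $e^{\ell H(W)}/c_\ell$ vectors and satisfies
$$
|\mathcal C|\,R^{-a\ell}\le c_\ell\,e^{\ell\{H(W)-H(W|U)\}}R^{-a\ell}=c_\ell\,e^{\ell(f_1-f_2)}.
$$

Let $J=\lfloor p/\ell\rfloor$. Let $\mathcal C^J$ consist of all concatenations of $J$ members of $\mathcal C$, padded with zeros to length $p$. Each has weight $k=a\ell J$. Let $T$ contain every vector obtained from a member of $\mathcal C^J$ by keeping only its first $i$ ones, for $0\le i\le k$. Define
$$
v(x)=\begin{cases}R^{-|x|},&x\in T,\\R^{-k-d(x,\mathcal C^J)},&x\notin T.\end{cases}
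$$
Then $v\ge R^{-k-d(\cdot,\mathcal C^J)}$ everywhere. The function $v$ is $R$-unimodal: inside $T$ remove the last one, and outside $T$ move toward $\mathcal C^J$. Counting concatenations of covered vectors gives
$$
Z:=\sum_xv(x)\ge c_\ell^{-J}e^{J\ell f_1}.
$$
At most $\ell|\mathcal C|^j$ members of $T$ have their last one in block $j$, and each has $v\le R^{-(j-1)a\ell}$. Hence
$$
V:=\sum_{x\in T}v(x)\le(p+1)R^\ell c_\ell^J\,e^{J\ell\max\{0,f_1-f_2\}}.
$$

Put $q=\min\{Z/V,\sqrt{ZR^k}\}\ge1$. If $v(x)/Z>q^{-2}$, then $v(x)>R^{-k}$, and so $x\in T$. Since $V/Z\le1/q$, the distribution $v/Z$ is $q$-dispersed. Using $f_1+a\log R=2f_3$, we obtain
$$
\liminf_{p\to\infty}\frac{\log\Psi(R)}p\ge\min\{f_1,f_2,f_3\}-\frac{2\log c_\ell}\ell.
$$
Let $\ell\to\infty$, and then use continuity in the law of $(U,W)$. This proves the formula for the limit.

*The remaining claims.* Put $\gamma=\log(1+1/R)$. Any random bit $\xi$ satisfies $H(\xi)-\mathbb P(\xi=1)\log R\le\gamma$, with equality only when its mean is $1/(R+1)$. Thus $f_2\le\gamma$, with equality only if $U\oplus W$ has that mean and is independent of $U$. Since $\mathbb P(W=1)\le a+b$, we also have $f_1\le\gamma$, with equality only if $\mathbb P(U=1,W=0)=0$. Both equalities together force $a=0$, and then $f_3=\gamma/2$. By compactness, $\mathcal E(R)<\gamma$.

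For each $t>1$, Proposition 1 gives
$$
\frac{\log\Psi(R)}p\ge\frac{t\gamma-\log(1+R^{-t})}{2t-1}.\tag{5}
$$
For large $t$ the right side exceeds $\gamma/2$, so $\mathcal E(R)>\gamma/2$. The bound $f_3\le\frac12\log2$ then gives the limit as $R\downarrow1$. As $R\to\infty$ with $t$ fixed, the right side of (5) is $\{t/(2t-1)-o(1)\}\gamma$. Letting $t\downarrow1$ gives the limit as $R\to\infty$. Together with Theorem 2 and $Q\le G$, it also gives the final claim. ∎

## C Proofs for variable selection

### C.1 The gap problem and the construction

We use the following standard fact. There are an integer $\Delta\ge1$ and a constant $\zeta>0$ for which this problem is NP-hard: given a graph on $N$ vertices with maximum degree at most $\Delta$, decide whether its independence number $\alpha$ satisfies
$$
\alpha\ge N/3\qquad\text{or}\qquad\alpha\le(1/3-2\zeta)N.\tag{6}
$$
Under randomized Gap-ETH, the constants can be chosen so that, for some $c>0$, no bounded-error algorithm solves it in time $O(2^{cN})$.

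To obtain this fact, start from gap 3-SAT, using either the PCP theorem (Arora et al., 1998) or Gap-ETH. Apply the linear-size reduction to bounded occurrences of Papadimitriou and Yannakakis (1991), padding short clauses by repeating literals. Then form a triangle for each clause and join contradictory literals. The independence number is the maximum number of simultaneously satisfiable clauses.

Fix such a graph, with adjacency matrix $A$, and an integer $m\ge N^{10}$. All asymptotic statements below are as $N\to\infty$, uniformly in $m$ and the graph. Put
$$
p=mN,\quad s=N,\quad L=\lceil\log_2p\rceil,\quad D=10\Delta,\quad\varepsilon=1/D.
$$
Choose a prime $\ell\in[N^2L^3,2N^2L^3]$. Divide the variables into $N$ blocks of size $m$, one for each vertex. Following DeVore (2007), assign to the variables distinct polynomials $P_1,\dots,P_p$ of degree less than $L$ over $\mathbb F_\ell$. The matrix $X$ has the following rows:

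- for each edge, $\ell$ copies of the indicator of its two blocks;
- for each vertex $v$, $\ell(D-\deg v)$ copies of the indicator of its block;
- for each $(i,i')\in\mathbb F_\ell^2$, $D$ copies of the row with $j$th entry $\mathbf 1\{P_j(i)=i'\}$;
- one zero row.

Then $n\ge\ell^2$ and $n=O(N^4L^6)$, so (P1) holds for large $N$. Distinct polynomials agree at fewer than $L$ points. With $J_m$ the all-ones matrix, we therefore have
$$
X^\top X=\ell D(\Sigma+\Xi),\qquad\Sigma=I_p+(I_N+\varepsilon A)\otimes J_m,
$$
where $\Xi$ has zero diagonal and entries in $[0,L/\ell]$. Since $\|\varepsilon A\|\le1/10$, we have $\Sigma\succeq I_p$. For $|\delta|\le N$, the principal submatrix $\Xi_\delta$ has norm at most $1/(NL^2)$. The normalized Gram matrix is $(\Sigma+\Xi)/2$, so (P2) holds.

Next put
$$
\Lambda=\lceil e^{2/\zeta}\rceil,\qquad\rho=m/\Lambda,\qquad\lambda=\kappa\log p+\tfrac12\log(1+g),\qquad\beta=\lambda-\log\rho.
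$$
Then $\frac12\log p\le\beta=O(L)$. Let $y$ equal one in a single vertex row for each vertex, $t$ in the zero row, and zero elsewhere. This gives $X^\top y=\mathbf 1$ and $\|y\|^2=N+t^2$. Choose a rational $t$ of bit length $O(L)$ within $1/p$ of the positive solution of
$$
N+t^2=\frac{ng}{4\beta\ell D(1+g)}.
$$
The solution exists for large $N$, because the right side has order $N^2L^2$. The whole instance can be built in time polynomial in $p$.

### C.2 The posterior of the constructed instance

Let $F(\delta)=\mathbf 1^\top\Sigma_\delta^{-1}\mathbf 1$ and $\widetilde F(\delta)=\mathbf 1^\top(\Sigma_\delta+\Xi_\delta)^{-1}\mathbf 1$, both zero at the empty model. On $\mathcal V_s$ we have $F\le N$, and the resolvent identity gives $|\widetilde F-F|\le2/L^2$. By the choice of $t$,
$$
\frac g{1+g}\,\mathsf r^2(\delta)=\frac{4\beta}n\{1+O(1/p)\}\,\widetilde F(\delta).
$$
It follows from (1) that
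$$
\log\frac{\pi(\delta)}{\pi(\emptyset)}=-\lambda|\delta|-\frac n2\log\left(1-\frac{g\,\mathsf r^2(\delta)}{1+g}\right)=-\lambda|\delta|+2\beta F(\delta)+O\left(\frac1L+\frac{NL}p+\frac{N^2L^2}n\right).
$$
Thus, uniformly on $\mathcal V_s$,
$$
\frac{\pi(\delta)}{\pi(\emptyset)}=(1+o(1))\,w(\delta),\qquad w(\delta):=e^{-\lambda|\delta|+2\beta F(\delta)}.\tag{7}
$$

Call the addition of a variable from block $v$ *free* if $\delta$ contains no variable from block $v$ or an adjacent block.

**Lemma 1.** *A free addition increases $F$ by exactly $1/2$. Any other addition increases it by at most $(1-\varepsilon/3)/2$.*

*Proof.* Add a variable $j$ from block $v$. Put $u=\Sigma_\delta^{-1}\mathbf 1$ and $b=\Sigma_{\delta,j}$. By block inversion, the increase is
$$
\frac{(1-b^\top u)^2}{2-b^\top\Sigma_\delta^{-1}b}.
$$
The denominator is at least one, because $\Sigma\succeq I$. For a free addition $b=0$, which proves the first claim.

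Let $c_i$ count the variables of $\delta$ in block $i$, and let $\eta_i$ be the sum of the entries of $u$ in that block. Summing the equations $\Sigma_\delta u=\mathbf 1$ over the block gives
$$
\eta_i=\frac{c_i}{1+c_i}\{1-\varepsilon(A\eta)_i\}.
$$
The right side is a contraction of $\mathbb R^N$ in the maximum norm and maps $[0,1]^N$ into itself. Hence $\eta\in[0,1]^N$, and $\eta_i\ge9/20$ whenever $c_i\ge1$. Also,
$$
1-b^\top u=1-\eta_v-\varepsilon(A\eta)_v=\frac{1-\varepsilon(A\eta)_v}{1+c_v}>0.
$$
If $c_v\ge1$, the increase is at most $1/4$, which suffices.

Otherwise $c_v=0$, and $k\ge1$ adjacent blocks are occupied. The numerator is at most $(1-\varepsilon k/3)^2$. For any vector $z$ indexed by $\delta$, with block sums $\bar z$, we have $b^\top z\le\varepsilon\sqrt k\,\|\bar z\|$ and $z^\top\Sigma_\delta z\ge0.9\|\bar z\|^2$. Therefore
$$
b^\top\Sigma_\delta^{-1}b=\max_z\,(2b^\top z-z^\top\Sigma_\delta z)\le\frac{\varepsilon^2k}{0.9}\le\frac{2\varepsilon k}3.
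$$
The increase is thus at most $(1-\varepsilon k/3)/2$. ∎

### C.3 Proof of Theorem 5

For part 1, the graph $(\mathcal V_s,\mathcal N_1)$ has $M\le p$ and $G(R)\le e^{p/R}$. By (1),
$$
\log(1/\pi_{\min})\le\log|\mathcal V_s|+\lambda s+\tfrac n2\log(1+g).
$$
Theorem 1 gives accuracy $1/8$ in polynomially many steps. Computing the transition probabilities to polynomially many bits adds an error of at most $1/8$.

For parts 2 and 3, use the instance of Section C.1. By Lemma 1, a free addition multiplies $w$ by $1/\rho$. Any other addition multiplies it by at most $\xi/\rho$, where $\xi=e^{-\varepsilon\beta/3}\to0$. By (7), promise (P3) holds for large $N$ whenever
$$
R(p)\le\rho/2=m/(2\Lambda).\tag{8}
$$

Build a model by adding its variables one at a time. The free additions come from distinct, pairwise nonadjacent blocks, so there are at most $\alpha$ of them. Hence
$$
\sum_{|\delta|=k}w(\delta)\le\frac{(\Lambda N)^k}{k!}\,\xi^{\max\{0,k-\alpha\}}.
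$$
Put $k_0=(1/3-\zeta)N$ and consider the two cases in (6).

*Case 1: $\alpha\le(1/3-2\zeta)N$.* The models with $|\delta|>k_0$ have total weight at most $\xi^{\zeta N}e^{\Lambda N}=o(1)$, while $w(\emptyset)=1$.

*Case 2: $\alpha\ge N/3$.* The models that take one variable from each block of a maximum independent set have total weight $(m/\rho)^\alpha\ge\Lambda^{N/3}$. The models with $|\delta|\le k_0$ have total weight at most $\Lambda^{k_0}e^N\le\Lambda^{N/3}e^{-N}$.

By (7), the event $|\delta|>k_0$ has posterior probability $o(1)$ in Case 1 and $1-o(1)$ in Case 2. One approximate sample therefore decides (6) with success probability at least $3/4-o(1)$.

For part 2, take $m=N^K$ with an integer $K\ge\max\{10,1/\epsilon\}$. Then $m=p^{1-1/(K+1)}$, so (8) holds for large $N$. A polynomial-time sampler would solve (6) in randomized polynomial time.

For part 3, fix $\epsilon'>0$ and take $m=2^{\lceil\epsilon'N\rceil}$. Then $p/\log p\le m/(\epsilon'\log2)$, so $R(p)=o(m)$ and (8) holds for large $N$. A polynomial-time sampler would solve (6) in time $p^{O(1)}=2^{O(\epsilon'N)}$, where the constant in the exponent does not depend on $\epsilon'$. Taking $\epsilon'$ small contradicts randomized Gap-ETH. ∎
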